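# Fast Relaxation of Local Moves from Typical Starts for a Hard-Core Model in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Metropolis chains for nonoverlapping balls on a $d$-dimensional torus are compared for large $d$. The packing density is about $\varphi2^{-d}$, where $1\le\varphi\le\alpha_0d$ and $\alpha_0$ is a small absolute constant. Each chain starts from a grand canonical equilibrium configuration that is known to very high precision. Distance from equilibrium is relative entropy per particle, averaged over the start. We prove that (i) the single-particle global-move chain needs at least $e^{\varphi}/8$ trial moves per particle, (ii) the single-particle local-move chain with step size $d^{-3}$ needs only $d^{O(\log d)}$, and only polynomially many if $\varphi\le d^{1-\gamma}$ for a fixed $\gamma>0$, and (iii) a typical relocation of one particle over several diameters can be simulated by a cascade of local moves. The bounds hold on every torus of side at least 20 diameters. Local moves are therefore exponentially faster than global moves at densities of order $d2^{-d}$, the order at which mean-field theory predicts that they arrest.

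## 1 Introduction

The hard-core model places equal nonoverlapping balls at random in a $d$-dimensional box. It is the standard elementary model of a fluid, and it is the system for which the Metropolis algorithm was devised [14]. That algorithm repeatedly picks a particle, proposes a new position for it, and accepts unless an overlap results. The trial move is *global* if the new position is uniform in the box and *local* if it is close to the old one.

Kannan, Mahoney and Montenegro [10] proved that the global-move chain mixes rapidly at packing density $\rho\le2^{-d-1}$. They drew attention to two gaps. First, this density is smaller, by a factor of order $d$, than Rogers' lower bound on the best packing. Second, practitioners find that in denser systems global moves are slow while local moves remain fast. Their analysis of local moves stopped at $d=1$, because in higher dimensions the configuration space is not convex. We address both gaps for large $d$.

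Later work improved the constant in front of $2^{-d}$ for various algorithms [6,12,15]. Recently Göbel, Jenssen, Michelen, Pappik, Perkins and Schiller [4] reached density $\Theta(d2^{-d})$, building on a spectral gap of Kondratiev, Kuna and Ohlerich [11]. Their chain resamples an entire ball at each step, creating and deleting particles, and their bound concerns growing volume at fixed $d$. For local moves, Diaconis, Lebeau and Michel [2] treat a regime of vanishing density. Osada [16] proves that Brownian hard balls have positive self-diffusion in each fixed dimension $d\ge2$.

The dependence on $d$ is the subject of a well-known prediction. Mean-field theory says that local particle-conserving dynamics is fluid up to $\rho\approx4.8\,d2^{-d}$ and is arrested beyond it [13,17]. Dynamics that can create and delete particles is conjectured to have a different threshold [7]. To our knowledge, no subexponential bound in $d$ was known for the relaxation of the local-move chain at density of order $d2^{-d}$.

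We give such a bound. Figure 1 summarizes the results, with time measured in *sweeps*, i.e., trial moves per particle.

| Density $\varphi2^{-d}$ | Local moves (Thm. 2) | Global moves (Thm. 1) |
|---|---|---|
| $\varphi=d^{1-\gamma}$ | at most $d^{O(1/\gamma)}$ | at least $\frac18\exp(d^{1-\gamma})$ |
| $\varphi=\alpha_0d$ | at most $d^{O(\log d)}$ | at least $\frac18\exp(\alpha_0d)$ |

**Fig. 1.** Sweeps needed, for large $d$, to bring the relative entropy per particle from a typical start below a fixed inverse power of $d$.

Our notion of relaxation is weaker than the mixing time of [10] in two ways. We average over the start, which avoids the sparse jammed packings described in [9,10]. We also bound relative entropy per particle, not total variation distance. The number of particles is drawn from the grand canonical distribution, and the local-move bound follows for most fixed values of that number.

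The difficulty is that only a fraction $e^{-\varphi}$ of space is available to a particle, so its neighbors must make way for it. They then displace their own neighbors, and so on. In high dimension a push transmits about $1/d$ of its squared length to each of roughly $\varphi$ neighbors. The total squared displacement therefore shrinks geometrically along the cascade when $\varphi/d$ is small.

Section 2 reviews the model and shows that it is locally close to a Poisson process. Section 3 proves the lower bound for global moves. Section 4 proves the upper bound for local moves, using a comparison theorem that Section 5 establishes by constructing the cascade. Section 6 discusses what remains open.

## 2 Background and Preliminaries

### 2.1 Background on the Hard Core Model

Let $\mathbb T=(\mathbb R/L\mathbb Z)^d$ with $L\ge20$, and let $V=L^d$. Particles have diameter 1. Write $B(x,r)$ for an open ball, $B(x)=B(x,1)$, and $v=|B(x)|$. A *configuration* is a finite set $X\subset\mathbb T$ with pairwise distances at least 1.

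The measure $\pi$ is the Poisson process of intensity $\lambda$, conditioned to be a configuration. Given $|X|=n$ it is uniform on $n$-particle configurations. We use the parameters
$$\lambda v=\varphi e^{\varphi},\qquad \nu=\varphi/v=\lambda e^{-\varphi},\qquad \bar n=\nu V .$$
We will see that $|X|$ is concentrated near $\bar n$, so the packing density is $(1+o(1))\varphi2^{-d}$.

Let $\chi(U)$ be the indicator that $X\cap U=\emptyset$. The definition of $\pi$ gives the Georgii–Nguyen–Zessin identity
$$\mathbf E\sum_{x\in X}F(x,X)=\lambda\int\mathbf E\big[\chi(B(x))F(x,X+x)\big]\,dx.\tag{1}$$

Throughout, $1\le\varphi\le\alpha_0d$ and $d$ is large. A quantity is *negligible*, written $\mathrm{negl}$, if its absolute value is at most $e^{-cd}$, uniformly in $L$ and $\varphi$, for an absolute $c>0$ that does not depend on $\alpha_0$. If $\alpha_0$ is small, multiplication by $e^{O(\varphi)+o(d)}$ preserves negligibility. We use this a bounded number of times, with absolute constants in $O(\varphi)$.

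For $\theta$ uniform on the unit sphere, a unit vector $\omega$ and $a\ge 0$, we use the standard bounds
$$\Pr[\langle\theta,\omega\rangle\ge a]\le e^{-da^2/2},\qquad |B(x)\cap B(y)|\le ve^{-d/32}\ \text{ if }|x-y|\ge\tfrac12.\tag{2}$$
The second holds because the intersection lies in a ball of radius $\sqrt{15/16}$. Such small intersections also underlie the density bound of [8].

The first lemma is due to Kondratiev, Kuna and Ohlerich [11]. The method goes back to [1], and the range of activities in high dimension was found in [4]. We include the proof for the torus. Put $\nabla_xF=F(X+x)-F(X)$.

**Lemma 1.** *For the hard-core measure with any activity function $\lambda'(x)\le\lambda$, and any bounded $F$,*
$$\operatorname{Var}F\le2\mathcal E(F),\qquad\text{where }\ \mathcal E(F)=\mathbf E\int\lambda'(x)\chi(B(x))(\nabla_xF)^2dx.$$

*Proof.* Let $\mathcal L$ generate the reversible process with birth rates $b(x)=\lambda'(x)\chi(B(x))$ and unit death rates. It is bounded, its Dirichlet form is $\mathcal E$, and its kernel consists of the constants. When $B(x)$ is empty,
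$$\nabla_x\mathcal LF=-\nabla_xF+\mathcal L^x\nabla_xF-\int_{B(x)}b(y)\nabla_yF\,dy.$$
Here $\mathcal L^x$ suppresses births in $B(x)$, and is reversible for the measure conditioned on $B(x)$ being empty. Multiplying by $-g(x)$, where $g(x)=b(x)\nabla_xF$, and integrating gives
$$\mathbf E(\mathcal LF)^2\ge\mathcal E(F)+\mathbf E\langle g,1_{B(0)}*g\rangle .$$

The Fourier transform of $1_{B(0)}$ is $v\,\Gamma(\frac d2+1)(2/|\xi|)^{d/2}J_{d/2}(|\xi|)$. The Bessel function is positive on $(0,d/2]$ and bounded by 1 in absolute value. The transform is therefore at least $-O(\sqrt d)(2/e)^{d/2}v$. Since $\mathbf E\|g\|_2^2\le\lambda\mathcal E(F)$, we get $\mathbf E(\mathcal LF)^2\ge\frac12\mathcal E(F)$. Thus the spectral gap is at least $\frac12$. ∎

**Lemma 2.** *If $|U|\le e^{d/1000}v$, then $\mathbf E\chi(U)=\exp(-\nu|U|+\mathrm{negl})$.*

*Proof.* Let $k=\max(1,|U|/v)$ and $G=\lambda\int_U\chi(B(y))\,dy$. Let $\mathbf E_a$ refer to activity $a\lambda$ on $U$ and $\lambda$ elsewhere. Differentiating the partition function and using (1) gives
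$$\log\mathbf E\chi(U)=-\int_0^1\mathbf E_aG\,da,\qquad \frac{d}{da}\mathbf E_aG=\frac1a\operatorname{Cov}_a(G,|X\cap U|).$$
We have $|\nabla_xG|\le\lambda|U\cap B(x)|$, and by (2),
$$\int|U\cap B(x)|^2dx=\int_U\int_U|B(y)\cap B(y')|\,dy\,dy'\le2k^2v^3e^{-d/32}.$$
Lemma 1 gives $\operatorname{Var}_aG\le4(\lambda v)^3k^2e^{-d/32}$ and $\operatorname{Var}_a|X\cap U|\le2a\lambda vk$. With $p_0=\mathbf E\chi(B(0))$, Cauchy–Schwarz yields
$$\log\mathbf E\chi(U)=-\lambda p_0|U|+O\big((\lambda v)^2k^{3/2}e^{-d/64}\big).$$
Taking $U=B(0)$ shows that $\mu=\lambda p_0v$ satisfies $\mu+\log\mu=\varphi+\log\varphi+O((\lambda v)^2e^{-d/64})$. Hence $\mu$ equals $\varphi$ up to the same error, and the lemma follows. ∎

In particular the intensity of $X$ is $\lambda p_0=(1+\mathrm{negl})\nu$. Together with Lemma 1 this gives
$$\mathbf E\left|\frac{|X\cap U|}{\nu|U|}-1\right|=\mathrm{negl}\qquad\text{if }|U|\ge2^dv.\tag{3}$$
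If $j\le e^{d/1000}$ unit balls have centers at least 1 apart, their union has volume at least $jv-j^2ve^{-d/32}$. So (1) and Lemma 2 give, for $F\ge0$,
$$\mathbf E\sum_{x_1,\dots,x_j\in X\text{ distinct}}F(x_1,\dots,x_j)\le2\nu^j\int F.\tag{4}$$

**Lemma 3.** *Let $\mu$ be a measure of mass at most 1 that gives negligible mass to every ball of radius $\frac12$. Let $U_y\subseteq B(y)$ be a measurable family of sets, and put $W=\int e^{\nu|U_y|}\chi(U_y)\,\mu(dy)$. Then $\mathbf E|W-\mu(\mathbb T)|$ is negligible.*

*Proof.* By Lemma 2, $\mathbf EW=\mu(\mathbb T)+\mathrm{negl}$ and
$$\mathbf EW^2=\iint\exp(\nu|U_y\cap U_{y'}|+\mathrm{negl})\,\mu(dy)\mu(dy').$$
By (2) the integrand is $1+\mathrm{negl}$ unless $|y-y'|<\frac12$, and it is always at most $2e^\varphi$. Hence the variance is negligible. ∎

### 2.2 Background on Rapid Mixing

Each particle makes trial moves at rate 1, so a unit of time is a sweep. In the *global-move chain* the trial position is uniform on $\mathbb T$. In the *local-move chain* it is uniform in $B(x,s)$, where $x$ is the current position and $s=d^{-3}$. A move is accepted if it produces a configuration. Both chains conserve $|X|$ and are reversible for $\pi$.

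Divide $\mathbb T$ into equal cubic *cells* of side $\ell\in[e^{-2d^3},e^{-d^3}]$, and let $[X]$ be the set of occupied cells. Draw $X_0$ from $\pi$ and reveal $Z=[X_0]$. Thus every coordinate of every particle is known to about $d^3$ digits. We measure the distance from equilibrium by
$$H(t)=\mathbf E\,\mathrm{KL}\big(\mathrm{Law}(X_t\mid Z)\,\|\,\pi\big)=I(Z;X_t),$$
where $I$ is mutual information. Some rounding is needed, since an exactly specified start has infinite relative entropy at all times.

The function $H$ is nonincreasing. With $h$ the binary entropy, $h(q)\le q\log(e/q)$ gives
$$H(0)\le V\ell^{-d}h(\lambda p_0\ell^d)\le3d^4\bar n.\tag{5}$$

By (1), $\mathbf Ee^{a|X\cap U|}\le\exp(e^a\lambda|U|)$ for $a>0$. The variational formula for relative entropy then shows that, for every set $U$ determined by $Z$,
$$a\,\mathbf E|X_t\cap U|\le H(t)+e^a\lambda\,\mathbf E|U|.\tag{6}$$

## 3 Single Particle Global Moves

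We first show that the global-move chain keeps a constant fraction of its initial relative entropy for a time of order $e^\varphi$.

**Theorem 1.** *Let $d$ be large, $L\ge20$ and $1\le\varphi\le\alpha_0d$. For the global-move chain, $H(t)\ge d^4\bar n/4$ whenever $t\le e^\varphi/8$.*

*Proof.* By (1) and Lemma 2, the expected rate of accepted moves is
$$\frac\lambda V\iint\mathbf E\chi(B(x)\cup B(y))\,dx\,dy=(1+\mathrm{negl})\,\bar ne^{-\varphi}.$$
So the expected number of particles that have not moved by time $t$ is at least $\frac34\bar n$. Apply (6) to the union of the cells of $Z$, with $a=d^4/2$. Since $e^a\lambda\ell^d\le1$, we get $H(t)\ge\frac38d^4\bar n-2\bar n$. ∎

In polynomially many sweeps, global moves can therefore relax the system only if $\varphi=O(\log d)$.

## 4 Single Particle Local Moves

The following is our main result. Put
$$\kappa=\frac{\log d}{\log(d/\varphi)}.$$
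Then $1\le\kappa\le\log d$, and $\kappa\le1/\gamma$ if $\varphi\le d^{1-\gamma}$.

**Theorem 2.** *There is an absolute constant $\alpha_0>0$ with the following property. For every $A\ge1$ there are $C$ and $d_0$ such that, if $d\ge d_0$, $L\ge20$ and $1\le\varphi\le\alpha_0d$, the local-move chain with step $s=d^{-3}$ satisfies*
$$H(t)\le d^{-A}\,\bar n\qquad\text{for all }t\ge d^{C\kappa}.$$

Fix a time $t$ and write $X=X_t$. Let $P_X$ be the conditional law of $Z$ given $X$. By reversibility it is the law of $[X_t]$ for the chain started at $X$, so it is defined for every configuration. Define the pseudometric
$$\Delta(X,X')=\|P_X-P_{X'}\|_{TV}.$$
For $x\in X$, let $\eta_x(X)$ be the average of $\Delta(X,X-x+y)$ over $y\in B(x,s)$, with rejected moves counted as 0. Let $\mathcal A=\{w:4<|w|<5\}$, and put
$$\Delta_{\rm loc}=\frac1{\bar n}\mathbf E\sum_{x\in X}\eta_x(X),\qquad
\Delta_{\rm far}=\operatorname*{avg}_{y\in\mathbb T,\ y'\in y+\mathcal A}e^{2\varphi}\,\mathbf E\big[\chi(B(y)\cup B(y'))\Delta(X+y,X+y')\big].\tag{7}$$
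These measure the effect of a local move and of a relocation between two holes.

Lemma 4 finds a time at which $\Delta_{\rm loc}$ is small. Theorem 3, in the next section, deduces that $\Delta_{\rm far}$ is small. Lemmas 5 and 6 convert this into a bound on $H(t)$. The first step is the entropy dissipation argument familiar from [5].

**Lemma 4.** *For every $T>0$ there is a time $t\le T$ at which $\Delta_{\rm loc}\le2d^2/\sqrt T$.*

*Proof.* Write $X'$ for the result of the trial move $x\to y$. Differentiation and Pinsker's inequality give
$$-H'(t)=\tfrac12\mathbf E\sum_x\operatorname*{avg}_y\big[\mathrm{KL}(P_X\|P_{X'})+\mathrm{KL}(P_{X'}\|P_X)\big]\ge2\,\mathbf E\sum_x\operatorname*{avg}_y\Delta(X,X')^2.$$
To justify the integrated inequality, add a constant to each $P_X(z)$ and let it decrease to 0. Now integrate over $[0,T]$, and use (5) and Cauchy–Schwarz. ∎

**Lemma 5.** *If $t\le e^d$, then $H(t)\le I(Z;[X_t])+\bar n\cdot\mathrm{negl}$.*

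*Proof.* Split the history up to time $t$ into two parts. The *coarse data* are $Z$, the clocks, the cell of each trial position, and the accept or reject decisions. The *offsets* are the positions, within their cells, of all initial and trial points.

The coarse data determine $Z$ and $[X_t]$, and they select the offsets of $X_t$ from among all the offsets. Let $P$ be the law of the history. By convexity and the chain rule, $I(Z;X_t\mid[X_t])\le\mathrm{KL}(P\|Q)$ for any law $Q$ under which the offsets are independent and uniform given the coarse data. Put $\ell'=2\sqrt d\,\ell$. We define $Q$ with the same clocks as $P$ and three changes.

- The initial state is Poisson, conditioned on having the same cell counts as some configuration. This forces distances of at least $1-\ell'$. The cost is the logarithm of a ratio of partition functions, which is at most $\lambda^2Vd\ell'v$. To see this, give each pair at distance in $[1-\ell',1)$ a weight $a\in[0,1]$ and differentiate in $a$.
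- A trial position is uniform on the union of the cells within distance $s$ of the particle's cell. The cost per trial is at most $d\ell'/s$.
- A decision that is not determined by the cells is made by a fair coin. This requires the trial point to lie at distance within $\ell'$ of 1 from one of at most $5^d$ particles. The cost per trial is at most $3d\ell'(5/s)^d$.

The expected number of trials is at most $2e^d\bar n$. Since $\ell\le e^{-d^3}$, the total cost is $\bar n\cdot\mathrm{negl}$. ∎

**Lemma 6.** *For every integer $M\ge2$ that is bounded by a fixed power of $d$,*
$$I(Z;[X])\le O(d^5)\,\bar n\,\big(M^{-1}+M\Delta_{\rm far}+\mathrm{negl}\big).$$

*Proof.* Call a cell *late* if its first index is divisible by $M$. Order the cells with the late ones last. Since $M\ell$ is tiny, the late part $\mathcal A_y$ of $y+\mathcal A$ has volume at least $|\mathcal A|/(2M)$.

For a cell $c$, let $Y_c$ be its occupancy, $S$ the union of the earlier cells, and $Y_S$ their occupancies. Then $I(Z;[X])=\sum_cI(Z;Y_c\mid Y_S)$. As in (5), the late cells contribute at most $6d^4\bar n/M$.

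Fix a cell $c$ that is not late. Let $q=\mathbf E[Y_c\mid Z,Y_S]$ and $q'=\mathbf E[q\mid Y_S]$. Concavity and the inequality $|h(q)-h(q')|\le h(|q-q'|)$ give
$$I(Z;Y_c\mid Y_S)\le h(\mathbf E|q-q'|).\tag{8}$$
Moreover $\mathbf E|q-q'|\le2\mathbf E|q-g|$ for every function $g$ of $Y_S$.

For $x\in c$, let $U_0=U_0(x)$ be the union of the earlier cells contained in $B(x)$. Put $U_r=U_0\cup B(x,r)$ for $r\le1$. We choose
$$g=\nu\int_ce^{\nu|U_0|}\chi(U_0)\,dx.$$
Let $\psi(Z,Y_S)$ be the sign of $q-g$, and let $f(X)=\sum_zP_X(z)\psi(z,Y_S(X))$. Then $|f|\le1$, and
$$|f(X+y)-f(X+y')|\le2\Delta(X+y,X+y')\qquad\text{for }y,y'\notin S.\tag{9}$$
Define
$$F_x(r)=e^{\nu|U_r|}\mathbf E[\chi(U_r)f],\qquad\Gamma(U,y)=e^{\nu|U|+\varphi}\,\mathbf E[\chi(U\cup B(y))\nabla_yf].$$
By (1),
$$\mathbf E|q-g|=\mathbf E[(Y_c-g)f]=\nu\int_c\big(\Gamma(\emptyset,x)+F_x(1)-F_x(0)\big)\,dx.\tag{10}$$

*Growing the empty region.* Classify the configurations that avoid $U_0$ but not $U_r$ by their particle nearest to $x$. Then (1) gives
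$$\mathbf E[\chi(U_r)f]=\mathbf E[\chi(U_0)f]-\lambda\int_{U_r\setminus U_0}\mathbf E\big[\chi(U_{|y-x|}\cup B(y))f(X+y)\big]dy.$$
By the product rule, now writing $r=|y-x|$,
$$F_x(1)-F_x(0)=\nu\int_{B(x)\setminus U_0}\Big(-\Gamma(U_r,y)+e^{\nu|U_r|}\,\mathbf E\big[\chi(U_r)f\cdot(1-e^\varphi\chi(B(y)))\big]\Big)dy.$$
The regions $\{r<\frac34\}$ and $(B(x)\cap S)\setminus U_0$ have volume $v\cdot\mathrm{negl}$. On each sphere of radius $r\ge\frac34$, Lemma 3 applies by (2) to normalized surface measure restricted to the complement of $U_0$. It shows that the second term is negligible. Thus
$$F_x(1)-F_x(0)=-\nu\int_{B(x)\setminus S}\Gamma(U_r,y)\,dy+\mathrm{negl}.\tag{11}$$

*Relocating the added particle.* Let $U\subseteq B(x)$ and $y\in B(x)\setminus S$, and put $U'=U\cup B(y)$. Lemma 3 gives
$$\mathbf E[\chi(U')f(X+y)]=e^\varphi\operatorname*{avg}_{y'\in\mathcal A_y}\mathbf E[\chi(U'\cup B(y'))f(X+y)]+\mathrm{negl}.$$
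Inserting the factor $|X\cap\mathcal A_y|/(\nu|\mathcal A_y|)$ by (3), and then using (1), gives
$$\mathbf E[\chi(U')f(X)]=e^\varphi\operatorname*{avg}_{y'\in\mathcal A_y}\mathbf E[\chi(U'\cup B(y'))f(X+y')]+\mathrm{negl}.$$
The set $\mathcal A_y$ is disjoint from $S$, so (9) yields
$$|\Gamma(U,y)|\le4M\operatorname*{avg}_{y'\in y+\mathcal A}e^{2\varphi}\,\mathbf E\big[e^{\nu|U|}\chi(U)\,\chi(B(y)\cup B(y'))\,\Delta(X+y,X+y')\big]+\mathrm{negl}.$$

Take $U=U_{|y-x|}(x)$, and average the right side over all $x\in\mathbb T$ and $y\in B(x)$. For fixed $y$ the point $x$ is uniform in $B(y)$, so Lemma 3 replaces the weight $e^{\nu|U|}\chi(U)$ by 1. The average is therefore $4M\Delta_{\rm far}+\mathrm{negl}$. The same holds for $U=\emptyset$ and $y=x$.

By (10) and (11), the sum of $\mathbf E|q-g|$ over the cells that are not late is at most $w\bar n$, where $w=(1+\varphi)(4M\Delta_{\rm far}+\mathrm{negl})$. We may assume $w\ge e^{-d}$. By (8) and concavity, these cells contribute at most $V\ell^{-d}h(2w\nu\ell^d)\le6d^4w\bar n$. ∎

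*Proof of Theorem 2.* Apply Theorem 3 below with $\varepsilon=d^{-2A-12}$. By Lemma 4, for a large enough $C$ there is a time $t\le d^{C\kappa}\le e^d$ at which $\Delta_{\rm far}\le6\varepsilon$. Lemmas 5 and 6, with $M=\lceil d^{A+6}\rceil$, give $H(t)=O(d^{-A-1})\bar n$. Since $H$ is nonincreasing, the theorem follows. ∎

We record two consequences. First, particles are not caged. Apply (6) with $a=1$ to the $0.9$-neighborhood of the cells of $Z$. For $t\ge d^{C\kappa}$, the expected number of particles within distance $0.9$ of *any* initial center is at most $2d^{-A}\bar n$.

Second, let $H_n(t)$ be the analogue of $H(t)$ for the uniform measure on $n$-particle configurations. Since $|X|$ is conserved, $H(t)\ge\sum_n\pi(|X|=n)H_n(t)$. Apply Theorem 2 with $2A$ in place of $A$, together with (3) and Markov's inequality. This gives $H_n(t)\le d^{-A}n$ for all $t\ge d^{C\kappa}$, except for a set of values of $n$ of probability at most $3d^{-A}$.

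## 5 Cascades and Multiple Particle Local Moves

In this section we simulate a relocation by a collective motion of many particles, and then break that motion into single-particle moves. The argument is a comparison by paths in the sense of [3]. Recursively defined deformations with triangular Jacobian were used for hard disks, for a different purpose, by Richthammer [18].

**Theorem 3.** *Fix $A\ge10$ and put $\varepsilon=d^{-A}$. There is $C=C(A)$ such that the following holds for large $d$, $L\ge20$ and $1\le\varphi\le\alpha_0d$. For every measurable pseudometric $\Delta\le1$ on configurations, the quantities (7) satisfy*
$$\Delta_{\rm far}\le5\varepsilon+d^{C\kappa}\sqrt{\Delta_{\rm loc}}.$$

*Proof.* Implied constants may depend on $A$. Set
$$\Lambda=\varepsilon^{-20},\qquad R=\Lambda^{1/d},\qquad\delta_*=\frac{3\log(1/\varepsilon)}d,\qquad\beta=200\max\{\varphi/d,\,d^{-1/2}\}.$$
Then $R=1+o(1)$ and $R-1\ge6\delta_*$. Let $K$ be the least integer with $\beta^K\le\varepsilon^{20}$. For $\alpha_0\le200^{-2}$ we have $K=O(\kappa)$. Put
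$$\Lambda_k=\Lambda\ \ (k<K),\qquad\Lambda_k=1+d^{-2}\ \ (k\ge K),\qquad R_k=\Lambda_k^{1/d}.$$
The first $K$ generations of the cascade use thick shells, which make the displacements small. Later generations use thin shells, which make the cascade die out.

**Step 1: two radial maps.** Both maps keep the direction $\theta$ from a center and change the radius from $r$ to $r'$. Write $u=r^d$.

The *opening map* of a *hole* $(z,\sigma)$, where $0\le\sigma\le1$, is centered at $z$. It is the identity outside $B(z,R)$, and inside it is
$$r'^d=u+\sigma^d(1-u/\Lambda).$$
It is injective, it vacates $B(z,\sigma)$, and its Jacobian in $B(z,R)$ is $1-\sigma^d/\Lambda$. Where $u\ge\varepsilon^2$, the displacement has length at most
$$(R/d)\log(1+1/u)\le\delta_*.\tag{12}$$
There its derivatives in $z$ and in $\sigma$ have norm at most 1, because $r'\ge\max(r,\sigma)$.

The *pushing map* of level $k$ makes room for a particle that moves from $p$ to $p+\delta$, where $|\delta|\le\min\{\delta_*,(R_k-1)/2\}$. It is centered at $p$. Let $a=a(\theta)>0$ solve $|a\theta-\delta|=1$, and put $b=a^d-1$. For $1\le u<\Lambda_k$ set
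$$r'^d=u+b\,\frac{\Lambda_k-u}{\Lambda_k-1}=a^d+(u-1)J,\qquad J=1-\frac b{\Lambda_k-1}.$$
This is a bijection from $B(p,R_k)\setminus B(p)$ onto $B(p,R_k)\setminus B(p+\delta)$, with Jacobian $J$. The two unit balls have equal volume, and $|a-1|\le|\delta|$. Hence
$$\operatorname*{avg}_\theta b=0,\qquad|b|\le d\varepsilon^{-3}|\delta|.\tag{13}$$
Solving for $a$ also gives $|a-1|\le|\langle\delta,\theta\rangle|+|\delta|^2$.

We have $0\le\partial r'/\partial a\le1$ and $|\partial a/\partial\delta|\le2$, so the displacement is 2-Lipschitz in $\delta$. Finally,
$$|r'\theta-\delta|^2-1=(r'-a)(r'+a-2\langle\delta,\theta\rangle)\ge r'-a\ge\frac{(u-1)J}{d\Lambda}.\tag{14}$$

**Step 2: the forest and its motion.** Fix $y$ and $y'\in y+\mathcal A$. Let $\Sigma$ be the segment joining them, and let $\mathcal T$ be its open $R$-neighborhood. Then $|\mathcal T|\le d\Lambda v$. Give the particles independent uniform *marks* in $\{1,\dots,m\}$, where $m=d^{O(\kappa)}$ is fixed in Step 5.

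The *roots*, or generation 0, are the particles in $\mathcal T$. Generation $k+1$ consists of the remaining particles that lie within distance $R_k$ of a particle of generation $k$, their *parent*. We call all these particles *vertices*.

For $0\le i\le3m$ we specify some holes and the position $z_i$ of one extra particle.

| Stage | Indices | $z_i$ | Holes |
|---|---|---|---|
| 1 | $0\le i<m$ | $y$ | $(y,1)$, $(y',1-i/m)$ |
| 2 | $m\le i<2m$ | $y+(i/m-1)(y'-y)$ | $(z_i,1)$ |
| 3 | $2m\le i\le3m$ | $y'$ | $(y,i/m-2)$, $(y',1)$ |

Thus we close the hole at $y'$, carry the extra particle across, and reopen the hole at $y$. Let $\tau_i$ be the sum of $\sigma^d$ over the holes at index $i$.

For a root $x$, let $\delta_i(x)$ be its displacement under the opening maps at index $i$, whose supports are disjoint. For a child $x$ of a vertex $p$ of generation $k$, let $\delta_i(x)$ be its displacement under the level-$k$ pushing map with $\delta=\delta_i(p)$. All displacements are measured from the original positions.

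For $0\le i<3m$ and $0\le j\le m$, define $\Psi_{i,j}X$ as follows. Vertices with mark at most $j$ are displaced by $\delta_{i+1}$, the other vertices are displaced by $\delta_i$, and the remaining particles stay fixed.

Call the forest *good* if the following hold, with $D=O(\kappa)$ and $N=d^{O(\kappa)}$ chosen in Step 3.

- (a) There are at most $D$ generations and at most $N$ vertices, and the vertices have distinct marks.
- (b) Roots are at distance at least $\varepsilon^{2/d}$ from $\Sigma$. Every child has $u\ge1+\varepsilon^2/N$ relative to its parent.
- (c) Two vertices that are not parent and child are more than $1.1$ apart. Vertices other than roots are more than $1.1$ from $\Sigma$.
- (d) For every $i$, the sum of $|\delta_i|^2$ over the roots is at most 1, and its sum over the children of any vertex $p$ is at most $\beta|\delta_i(p)|^2$.
- (e) For every $i,j$, the sum over the vertices of the logarithms of the Jacobians used in $\Psi_{i,j}$ is within $\varepsilon$ of $-\varphi\tau_i$.

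By (12) and (d), every displacement is at most $\delta_*$. The squared displacements in generation $k$ sum to at most $\beta^k$, so each displacement is at most $\varepsilon^{10}$ when $k\ge K$. Inductively, all the pushing maps are therefore defined.

**Step 3: the forest is good with probability at least $1-\varepsilon$.** First consider a branching process. Its roots are Poisson with intensity $\nu$ in $\mathcal T$. Each vertex $p$ of generation $k$ independently has Poisson children with intensity $\nu$ in $B(p,R_k)\setminus B(p)$. The children have uniform directions, and their $u$-coordinates have intensity $\varphi\,du$.

*Condition (a).* The expected size of generation $k\le K$ is at most $d^2\Lambda(d\Lambda)^k$. After that it falls by a factor of at least $d$ per generation. So we can choose $D=O(\kappa)$ such that generation $D$ is nonempty with probability at most $\varepsilon/100$. Choose $N=d^{O(\kappa)}$ to be at least $100/\varepsilon$ times the expected total size. If $m\ge100N^2/\varepsilon$, then (a) fails with probability at most $\varepsilon/10$.

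*Condition (b).* The expected number of violations is at most $2d^2\varepsilon^2$. From now on we condition on there being no violating root.

*Condition (c).* Suppose $|p-z|\ge0.99$. Every point of $B(p,R^2)\cap B(z,1.11)$ outside $B(p,0.99)$ is seen from $p$ at an angle to $z$ with cosine at least $\frac13$. So this intersection has volume $v\cdot\mathrm{negl}$, by (2).

The tube $\mathcal T$ is covered by $O(d)$ balls $B(p,R^2)$ with $p\in\Sigma$. Hence the probability that two roots violate (c) is negligible.

Now place the children one at a time. Each is uniform in a shell of volume at least $v/d^2$ around its parent. Until a violation occurs, all other vertices and all points of $\Sigma$ are at least $0.99$ from that parent. A union bound over at most $N$ vertices and a $0.01$-net of $\Sigma$ shows that violations have negligible probability.

*Condition (d).* A Poisson sum $S$ with terms in $[0,M]$ satisfies $\Pr[S>x]\le\exp(-(x-2\mathbf ES)/M)$. For the roots, (12) gives terms at most $\delta_*^2$ and mean at most
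$$2\varphi(R/d)^2\int_0^\infty\log^2(1+1/u)\,du=O(1/d).$$
So for each $i$ the failure probability is at most $e^{-d}$.

Next take a parent with displacement $\delta=|\delta|\omega$. By (2), all its children satisfy $|\langle\omega,\theta\rangle|\le d^{-1/3}$, except with probability $2d\Lambda e^{-d^{1/3}/2}$. For such a child,
$$|b|\le2d|\delta|\big(|\langle\omega,\theta\rangle|+|\delta|\big)=o(1),\qquad|r'-r|\le\frac{2|b|}{du}.$$
Since $|\delta|^2\le1/d$, the ratio of its squared displacement to $|\delta|^2$ is at most
$$32\big(\langle\omega,\theta\rangle^2+1/d\big)/u^2.$$
These terms are at most $64d^{-2/3}$, and their sum has mean at most $64\varphi/d$. The sum therefore exceeds $\beta$ with probability at most $\exp(-d^{1/6})$.

*Condition (e).* Condition on generations $0,\dots,k$, assuming that they satisfy (d). By (13), in both the thick and the thin case, the children satisfy
$$|J-1|\le\frac{d\varepsilon^{-3}\beta^{k/2}}{\Lambda_k-1}\le\varepsilon^6,\qquad\mathbf E\sum(J-1)=0,\qquad\mathbf E\sum(J-1)^2\le\frac{d^3\varepsilon^{-6}\beta^k}{\Lambda_k-1}\le\varepsilon^{13}.$$
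These statements hold for $\Psi_{i,j}$ because the marks are independent of the positions.

Thus $\sum\log J$ is a Poisson sum with terms $O(\varepsilon^6)$ and with mean and variance $O(\varepsilon^{13})$. By Bernstein's inequality it exceeds $\varepsilon^2$ in absolute value with probability at most $e^{-d}$.

For the roots the terms are $O(1/\Lambda)$, the variance is $O(d/\Lambda)$, and the mean is $-\varphi\tau_i+O(d/\Lambda+d^2/m)$. If $m\ge\varepsilon^{-3}$, the same bound holds for the deviation from $-\varphi\tau_i$. Summing over generations gives (e), since $D\varepsilon^2\le\varepsilon$.

Conditions (d) and (e) involve only $d^{O(\kappa)}=e^{O(\log^2d)}$ events. So the branching forest is good with probability at least $1-\varepsilon/2$.

*Transfer to $\pi$.* By (c), the genealogy of a good forest $F$ is determined by its points. The forest of $X$ equals $F$ exactly when $X$ contains $F$ and has no other point in
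$$U_F=\mathcal T\cup\bigcup_{p\in F}B(p,R_{k(p)}),$$
where $k(p)$ is the generation of $p$. We have $|U_F|\le|\mathcal T|+v\sum_p\Lambda_{k(p)}\le e^{o(d)}v$. By (1) and Lemma 2, the density of $F$ under $\pi$ is
$$\lambda^{|F|}\,\mathbf E\chi(U_F)\ge(1-\mathrm{negl})\,\nu^{|F|}\exp\Big(-\nu|\mathcal T|-\varphi\sum_p(\Lambda_{k(p)}-1)\Big).$$
Apart from the first factor, the right side is the density of $F$ in the branching process. Hence the event $G$ that the forest of $X$ is good has probability at least $1-\varepsilon$.

**Step 4: the path and its distribution.** Work on $G$. In $\Psi_{i,0}X+z_i$, every pair that involves a vertex or $z_i$ is at distance at least $1+g$, where $g=d^{-O(\kappa)}$ does not depend on $m$. The cases are as follows.

- For a parent and child, use (14), (b) and $J\ge\frac12$.
- For any other two vertices, or for $z_i$ and a vertex that is not a root, use (c).
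- A vertex of generation $k$ remains at distance at least $(1+R_k)/2$ from every particle outside the forest.
- A root in $B(z_i,R)$ ends with $r'^d\ge1+\varepsilon^2/2$. The other roots and the particles outside the forest end outside $B(z_i,R)$.

The Lipschitz bounds of Step 1 give $|\delta_{i+1}-\delta_i|\le\zeta:=5\cdot2^D/m$. We require $\zeta<g/2$. Then each $Y_{i,j}=\Psi_{i,j}X+z_i$ is a configuration. In lexicographic order, consecutive ones differ by the motion of at most one particle through a distance at most $\zeta$.

The holes at indices 0 and $3m$ coincide. So the path begins at $\Psi X+y$ and ends at $\Psi X+y'$, with the same map $\Psi=\Psi_{0,0}$ at both ends.

Each $\Psi_{i,j}$ is injective on the marked configurations in $G$. Indeed, the roots are the particles of the image that lie in $\mathcal T$, and their marks say which opening maps to invert. Once a vertex $p$ has been recovered, so have $\delta_i(p)$ and $\delta_{i+1}(p)$. By (c), its children are the not yet identified particles of the image in $B(p,R_{k(p)})$, and we invert the appropriate pushing maps.

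When the vertices are ordered by generation, the derivative of $\Psi_{i,j}$ is block triangular. The density of $\pi$ is constant on configurations of a given size. So (e) and a change of variables give
$$\Pr[G,\ \Psi_{i,j}X\in\cdot\,]\le e^{\varphi\tau_i+\varepsilon}\pi(\cdot).\tag{15}$$
The image avoids $B(z_i)$. In stage 1 it also avoids $B(y',\sigma)$, where $\sigma=1-(i+1)/m$. The measure on the left of (15) therefore has density with respect to $\pi$ at most
$$2e^{\varphi+\varphi\sigma^d}\chi(B(y)\cup B(y',\sigma))\ \text{ in stage 1},\qquad2e^\varphi\chi(B(z_i))\ \text{ in stage 2}.\tag{16}$$
Stage 3 is like stage 1 with $y$ and $y'$ exchanged. The stage 2 bound also holds at $(i,j)=(2m,0)$.

For $\Psi$ itself, the density is at most $e^{2\varphi+\varepsilon}\chi(B(y)\cup B(y'))$. This function has integral $e^\varepsilon(1+\mathrm{negl})$, while $\Pr[G]\ge1-\varepsilon$. Since $\Delta\le1$, it follows that
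$$\Delta_{\rm far}\le3\varepsilon+\operatorname*{avg}_{y,y'}\mathbf E\big[1_G\,\Delta(\Psi X+y,\Psi X+y')\big].\tag{17}$$

**Step 5: the cost of the path.** Let $q=O(\kappa)$ be an integer, chosen below. Call a particle $x$ of a configuration $Y$ *bad* if $\eta_x(Y)>\sqrt{\Delta_{\rm loc}}$, or if its local move is accepted with probability less than $4^{-q}$. We require $\zeta\le s4^{-q}/(2d)$.

Suppose $Y'$ arises from $Y$ by moving $x$ to $x'$, where $|x-x'|\le\zeta$, and the particle is bad in neither configuration. The allowed positions in $B(x,s)\cap B(x',s)$ fill a fraction at least $4^{-q}/2$ of each ball. Averaging the triangle inequality over these positions gives
$$\Delta(Y,Y')\le4^{q+1}\sqrt{\Delta_{\rm loc}}.\tag{18}$$

Define the *frequency* of a property as the expected number of particles of $X\sim\pi$ that have it, divided by $\bar n$. By Markov's inequality, $\eta_x>\sqrt{\Delta_{\rm loc}}$ has frequency at most $\sqrt{\Delta_{\rm loc}}$.

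A local move of $x$ can be blocked only by particles in the shell $B(x,1+s)\setminus B(x)$, whose volume is at most $1/(\nu d)$. By (4), having $q$ or more such neighbors has frequency at most $2d^{-q}$. By (2) and (4), having two whose directions satisfy $|\langle\theta,\theta'\rangle|>d^{-1/3}$ has frequency at most $4e^{-d^{1/3}/2}$.

Otherwise the $j<q$ directions have a Gram matrix with eigenvalues in $[\frac12,2]$. Every step that has nonpositive inner product with all of them is accepted. The probability of such a step is a Gaussian orthant probability, which is at least
$$(4\pi)^{-j/2}\int_{\mathbb R_+^j}e^{-|w|^2}dw=4^{-j}.$$
So bad particles have frequency at most $\sqrt{\Delta_{\rm loc}}+3d^{-q}$.

Call a particle *tainted* if it is bad, or is joined to a bad particle by a chain of at most $D$ links between particles, each of length at most $R^2$. Call it *crowded* if at least $Q=\lceil6d\Lambda^2\rceil$ others lie within distance $R^2$. By (4), crowded particles have frequency at most $2^{1-Q}$.

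At most $(4D+1)^d$ particles lie within distance $2D$ of a given one. So chains that contain a crowded particle account for a negligible frequency. Counting the other chains from their bad end shows that the frequency $\vartheta$ of tainted particles satisfies
$$\vartheta\le Q^{D+1}\big(\sqrt{\Delta_{\rm loc}}+3d^{-q}\big)+\mathrm{negl}.\tag{19}$$

We now bound the probability, averaged over $y$ and $y'$, that $G$ holds and a particle that moves on entering or leaving $Y_{i,j}$ is bad in $Y_{i,j}$.

For a move of stage 2, the moving particle is the extra particle or belongs to the tree of a root in $B(z_i,R)\cup B(z_{i+1},R)$. If it is bad, then $z_i$ is tainted. Since $z_i$ is uniform on $\mathbb T$, (16) and (1) bound the probability by $2\vartheta$.

For a move of stage 1, the moving particle belongs to the tree of a root in $B(y',R)$. If it is bad, that root is tainted. Let $T(Y,y')$ be the indicator that $B(y',R)$ contains a tainted particle of $Y$. By (16), and (1) applied to the variable $y$, the probability is at most
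$$2\operatorname*{avg}_{y'}\mathbf E\left[\frac{|X\cap(y'+\mathcal A)|}{\nu|\mathcal A|}\,e^{\varphi\sigma^d}\chi(B(y',\sigma))\,T(X,y')\right].$$
By (3) we may drop the ratio, at negligible cost. What remains is at most
$$\frac{2\Lambda v}V\,\mathbf E\sum_{x\text{ tainted}}W_x(X-x),\qquad W_x=\operatorname*{avg}_{y'\in B(x,R)}e^{\varphi\sigma^d}\chi(B(y',\sigma)).$$
By (1) and Lemma 3, replacing $W_x$ by 1 also has negligible cost. This gives the bound $2\varphi\Lambda\vartheta+\mathrm{negl}$. Stage 3 is symmetric.

The path has at most $4m^2$ terms. By (17) and (18),
$$\Delta_{\rm far}\le3\varepsilon+4m^2\Big(4^{q+1}\sqrt{\Delta_{\rm loc}}+4d\Lambda\vartheta+\mathrm{negl}\Big).$$
All our requirements on $m$ are met by $m=4^qm_0$, where $m_0=d^{O(\kappa)}$ does not depend on $q$. After substituting (19), the term containing $d^{-q}$ is at most $d^{O(\kappa)}(16/d)^q$, with an implied constant independent of $q$. Choose $q=O(\kappa)$ to make this at most $\varepsilon$. The remaining terms are at most $d^{O(\kappa)}\sqrt{\Delta_{\rm loc}}+\mathrm{negl}$. ∎

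## 6 Discussion and Conclusion

Theorems 1 and 2 confirm, in high dimension and for our measure of relaxation, the empirical picture reported in [10]. Global moves become slow once $\varphi\gg\log d$, while local moves remain effective until $\varphi$ is of order $d$. The cascade also shows why $d$ is the natural scale, since its squared displacement is multiplied by about $\varphi/d$ in each generation.

Theorem 3 can be read as an approximate isoperimetric statement about the non-convex configuration space. Take $\Delta(X,X')=|1_E(X)-1_E(X')|$ for a set $E$ of configurations. If local moves very rarely cross the boundary of $E$, then typical relocations rarely cross it either.

Several questions remain. We have not optimized $\alpha_0$, which is far below the predicted value $4.8$. Our equilibrium estimates also need $\varphi/d$ to be small. At $\varphi=\alpha_0d$ our bound is quasi-polynomial, because the cascade has $O(\log d)$ generations with polynomial branching and we pay for each particle separately. We expect the true time to be polynomial. Finally, the proof uses the stationarity of the averaged start and tolerates a small error per particle. Total variation bounds, explicit starts such as a lattice, and liquid densities in dimensions two and three all lie beyond it.
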